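# HOW SMALL CAN A RECEIPT BE? OPTIMAL FIXED FEEDBACK FOR ADMISSION BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An admission gate processes $\tau$ candidates at once and returns a receipt. We determine how many symbols the receipt needs when one fixed rule generates it, with no clock, memory, shared randomness or message from the learner. For minimax regret, up to logarithmic factors, the answer is exactly four. An explicit two-bit receipt gives regret $O(\sqrt{KT}+K\tau\log^3\tau)$ with $K$ arms and $T$ candidates, against $\Theta(\sqrt{KT}+K\tau)$ for full counts. Every receipt with three symbols loses a power of $\tau$. We also determine the least factor by which $m$ symbols inflate the asymptotic regret constant, uniformly over ordered admission instances. It is $\Theta(\tau/(\log^*\tau)^{2(m-2)})$ for fixed $m$. It stops being polynomial at the sharp threshold $m=\log_4\tau$, and it is $\Theta(1+\log\tau/\log m)$ for $m\ge(\log\tau)^{1+\theta}$.

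## 1 INTRODUCTION

The speed of bandit learning depends on what each trial reports. Anonymous (2026) computes the asymptotic regret constant of ordered admission bandits for given order-preserving release channels. That work also examines three one-bit summaries of a batch. Parity can conceal the optimum, an any-survivor bit can be exponentially weak, and a sampled candidate's bit multiplies the constant by the batch size.

These examples leave the design question open. They do not show whether short receipts are inherently poor, how to build a good one, or when another bit is worth releasing. The efficient quantization schemes we know do not settle this, because their rules change across rounds or senders. A stationary gate applies the same rule every time.

We optimize over all fixed receipts. There are three obstacles. First, precise estimation requires the released law to move quickly with the admission probability. Second, a fast curve in a small simplex returns close to itself and confuses distant probabilities. Third, the gate sees only a noisy count, which limits the curves it can realize. Our contributions are:

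- We construct a four-symbol receipt and a policy that match the leading full-count minimax term up to an absolute constant. We prove that two or three symbols incur a polynomial loss, already on two ordered arms.
- We extend the construction to arbitrary sub-Gaussian rewards, using five symbols.
- We determine the best instance-by-instance guarantee for constant, logarithmic and larger alphabets, with matching constructions and converses.

## 2 RELATED WORK

**Released observations.** Anonymous (2026) and Gajane et al. (2018) analyze learning through given channels. The former uses the lower-bound program of Graves & Lai (1997) and Combes et al. (2017). Our Lemma 3 uses its prefix and neighbor alternatives, and Theorem 2 shows that its sampled bit is order-optimal among one-bit receipts. Li & Liu (2026) rank given experiments under sequential sampling. Gaikwad (2026) designs responses against an adversarial learner.

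**Quantized learning.** Few bits per reward suffice when the learner adjusts the quantizer (Hanna et al., 2022) or the encoder remembers past rewards (Vial et al., 2020). Cai & Wei (2024) estimate a Gaussian mean without interaction by assigning different coarse and periodic rules to different machines. We borrow that division into coarse location and fine phase, but must fit both into one rule. For identical encoders, Kar et al. (2012) optimize binary Fisher information, Pensia et al. (2024) study tests between finitely many laws, and Makur (2020) counts the messages an unordered sample can carry. Hayashi & Tan (2018) study the memory needed to reconstruct a sample's law. To our knowledge, none of the thresholds below was known.

**Curves and codes.** Trading local precision against global confusion goes back to Shannon (1949). Lemma 1 is a quantitative Hilbert curve with gaps, in the tradition of Besicovitch & Schoenberg (1961) and Assouad (1983). We also use the MOSS index (Audibert & Bubeck, 2009), cover-free families (Kautz & Singleton, 1964), and exponential integrability of Marcinkiewicz integrals (Zygmund, 1969). We prove the versions we need.

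## 3 METHOD

### 3.1 Problem statement

**Receipts.** Arm $k$ has a known scale $r_k\in(0,1]$ and an unknown admission probability $p_k\in[0,1]$. Its utility is $\mu_k=r_kp_k$, and its gap to an optimal arm $s$ is $\Delta_k$. A pull submits $\tau\ge2$ candidates. The admitted fraction $X$ satisfies $\tau X\sim\mathrm{Binomial}(\tau,p_k)$.

An *$m$-symbol receipt* is a known Markov kernel $H(z\mid x)$ with $z\in[m]$ and $m\ge2$. The learner sees only its output, whose law is $Q_p(z)=\mathbb E_pH(z\mid X)$. With $B\ge K\ge2$ pulls and $T=\tau B$ candidates,

$$\mathrm{Reg}(B)=\tau\sum_k\Delta_k\,\mathbb E N_k(B),$$

where $N_k(B)$ counts the pulls of arm $k$. An instance is *ordered* if $r$ is strictly increasing, $p$ is nonincreasing and $\mu$ is strictly unimodal. Throughout, $c$ and $C$ are positive absolute constants, and $\|\cdot\|$ is the sup norm.

**Finite-horizon benchmark.** With full counts, the minimax regret over all $r$ and $p$ is $\Theta(\sqrt{KT}+K\tau)$. MOSS gives the upper bound: for $\sigma$-sub-Gaussian rewards it has $\sum_k\Delta_k\mathbb EN_k\le39\sigma\sqrt{KB}+\sum_k\Delta_k$ (Lattimore & Szepesvári, 2020, Theorem 9.1). The first term is necessary even without batching (Auer et al., 2002). The second is the cost of finding the only arm with $p_k\neq0$.

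**Instance benchmark.** Here we restrict to ordered instances with probabilities in $I=[1/4,3/4]$. Write $d(p,q)=\mathrm{KL}(Q_p\|Q_q)$. Let $\mathrm{Alt}(p)$ contain the instances with the same scales, the same released law at $s$, and a different optimum. The Graves–Lai constant is

$$C_H(p)=\inf_{\eta\ge0}\Big\{\tau\sum_{k\ne s}\Delta_k\eta_k:\ \sum_{k\ne s}\eta_kd(p_k,q_k)\ge1\ \text{ for all }q\in\mathrm{Alt}(p)\Big\}.$$

It lower-bounds $\liminf\mathrm{Reg}(B)/\log B$ for uniformly efficient policies. Define the *inflation* of a receipt, and its optimum, by

$$\Gamma(H)=\sup_{K,r,p}\frac{C_H(p)}{C_{\rm count}(p)},\qquad \Gamma^\star(m,\tau)=\inf_{H\text{ with }m\text{ symbols}}\Gamma(H),$$

omitting instances with $C_{\rm count}(p)=0$. The sampled bit, $Z\sim\mathrm{Bernoulli}(X)$, has inflation $\tau$.

### 3.2 The smallest efficient receipt

**Theorem 1 (Four symbols are necessary and sufficient).**

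*(a) There is a four-symbol receipt, depending only on $\tau$, with which Algorithm 1 satisfies, for all $K,B,r,p$,*

$$\mathrm{Reg}(B)\le C\big(\sqrt{KT}+K\tau\log^3\tau\big).$$

*(b) Let $m\in\{2,3\}$ and $B\ge\tau$. Give each of two arms with scales $(1/2,1)$ any $m$-symbol receipt. Every policy has an ordered instance on which*

$$\mathrm{Reg}(B)\ge c\,\frac{\sqrt\tau\;T^{1/m}}{\log B}.$$

At $B=\tau$, counts give regret $O(\tau)$ on two arms, and four symbols give $O(\tau\log^3\tau)$. Three symbols force $\Omega(\tau^{7/6}/\log\tau)$, and two force $\Omega(\tau^{3/2}/\log\tau)$. Part (a) rests on the following separation property.

**Proposition 1.** *For an absolute $C_0$ and every $\tau$, some four-symbol receipt satisfies, for all $p,q\in[0,1]$,*

$$|p-q|\le C_0\Big(\frac{\|Q_p-Q_q\|}{\sqrt\tau}+\|Q_p-Q_q\|^2\log^2\tau\Big).\tag{1}$$

**Why four symbols.** Four probabilities provide three dimensions, enough for a solid torus. The released law circles the torus about $\sqrt\tau$ times, which supplies local precision. Meanwhile its position in the cross-section follows a planar curve that separates parameters at distance $\Delta$ by about $\sqrt\Delta/\log\tau$. Up to logarithms, a gap $\Delta$ is then detected within $1/\Delta$ pulls, each costing $\tau\Delta$. With fewer symbols, the windings do not have room to stay this far apart. Appendices A.2, A.3 and A.5 give the proofs.

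### 3.3 From the receipt to a learning policy

Given the empirical law $\widehat Q_n$ of $n$ receipts, let $\widehat p_n$ minimize $\|Q_q-\widehat Q_n\|$ over $q\in[0,1]$. Then $\|Q_{\widehat p_n}-Q_p\|\le2\|\widehat Q_n-Q_p\|$, so (1) gives

$$|\widehat p_n-p|\le w(\|\widehat Q_n-Q_p\|),\qquad w(h)=4C_0\big(h/\sqrt\tau+h^2\log^2\tau\big).\tag{2}$$

By Hoeffding's inequality, with probability at least $1-8e^{-2t}$,

$$|\widehat p_n-p|\le4C_0\Big(\sqrt{\frac{t}{\tau n}}+\frac{t\log^2\tau}{n}\Big).$$

This is a Bernstein-type bound whose leading term counts all $\tau n$ candidates.

**Algorithm 1** Decoded MOSS

1. Set $N=B/K$ and $b_n=\sqrt{8\log^+(N/n)/n}$. Pull every arm once.
2. In each later round, pull an arm maximizing $\widehat\mu_{k,n}+w(b_n)$, where $n$ is that arm's pull count and $\widehat\mu_{k,n}=r_k\widehat p_{k,n}$.

Appendix A.4 analyzes this policy. One further symbol removes the binomial assumption.

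**Corollary 1 (Unknown reward distributions).** *Suppose each arm has i.i.d. real rewards $X$ with mean $\mu_k\in[0,1]$ and $\Pr(|X-\mu_k|>x)\le2e^{-x^2/(2\sigma^2)}$ for all $x>0$. There are a five-symbol receipt of $X$, depending only on $\sigma$ and $B$, and a policy with*

$$\sum_k\Delta_k\mathbb EN_k(B)\le C\big(\sigma\sqrt{KB\log B}+K\log^3B\big).$$

### 3.4 The instance-by-instance price

Matching counts on every instance is harder, because one count rejects a distant alternative with exponentially small error. Put $t_0=1$, $t_{j+1}=2^{t_j}$ and $\log^*\tau=\min\{j:t_j\ge\tau\}$.

**Theorem 2 (Optimal inflation).**

*(a) For every fixed $m\ge2$,*

$$\Gamma^\star(m,\tau)=\Theta_m\Big(\frac{\tau}{(\log^*\tau)^{2(m-2)}}\Big).$$

*(b) If $\tau\to\infty$ and $m/\log_4\tau\to\alpha\in[0,\infty)$, then*

$$\Gamma^\star(m,\tau)=\tau^{\max\{1-\alpha,\,0\}+o(1)}.$$

*(c) For every fixed $\theta>0$ and all $m\ge(\log\tau)^{1+\theta}$,*

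$$\Gamma^\star(m,\tau)=\Theta_\theta\Big(1+\frac{\log\tau}{\log m}\Big).$$

Thus $\log_2\log_2\tau-1$ bits give subpolynomial inflation, while one bit fewer costs $\tau^{1/2+o(1)}$. In regime (c), until the count itself fits, the number of bits times the inflation is of order $\log\tau$.

**Why there are three regimes.** A symbol carries a large divergence when it is far rarer under the alternative than under the truth. With a constant alphabet, two symbols provide local motion, and each remaining symbol offers $\log^*\tau$ degrees of rarity. At polynomial divergences, a symbol is effectively present or absent, which leaves $2^m$ patterns to label $\sqrt\tau$ locations. Beyond that threshold, a symbol that is informative at many scales must be used on a very porous set. Covering $I$ by $m$ such sets allows only $O(\log m)$ informative scales on average. Appendices A.6–A.9 give the proof.

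## 4 CONCLUSION

A fixed two-bit receipt retains the minimax value of a batch up to logarithmic factors, and no smaller alphabet does. Retaining its value on every instance, up to a subpolynomial factor, takes about $\log_4\tau$ symbols.

We do not claim that the three-symbol exponent or the factor $\log^3\tau$ in Theorem 1 is sharp, and we have not optimized constants. Theorem 2 concerns the Graves–Lai constant itself, whose attainability we do not revisit. The results are theoretical, and no experiments were run.

## A PROOFS

### A.1 Standard facts

Fix $\varepsilon=1/144$. Write $|\cdot|$ for the Euclidean norm and $\mathrm{kl}$ for Bernoulli divergence. We use Pinsker's inequality and the following facts.

**(F1)** $\mathbb E_p|X-p|\le1/(2\sqrt\tau)$ and $\Pr_p(|X-p|\ge x)\le2e^{-2\tau x^2}$.

**(F2)** For Lipschitz $f$, the derivative formula for Bernstein polynomials reads $\frac{d}{dp}\mathbb E_pf(X)=\mathbb Ef'(X')$. Here $\tau X'$ is a $\mathrm{Binomial}(\tau-1,p)$ variable plus an independent uniform on $[0,1]$. In particular, $\mathbb E|X'-p|\le2/\sqrt\tau$.

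**(F3)** For $p,q\in I$ and $x\in[0,1]$, we have $2(x-q)^2\le\mathrm{kl}(x,q)\le6(x-q)^2$ and $Q_p(z)\le3^\tau Q_q(z)$. If $\tau x$ is an integer, then $\Pr_q(X=x)\ge e^{-\tau\,\mathrm{kl}(x,q)}/(\tau+1)$.

**(F4)** For every event $W$, $\mathrm{KL}(P\|P')\ge P(W)\log(1/P'(W))-\log2$.

### A.2 A planar curve

**Lemma 1.** *For each integer $J\ge1$, there are $M\in[4^J,3\cdot4^J]$ and a $\sqrt M$-Lipschitz curve $\gamma:[0,1]\to[0,1]^2$ such that*

$$|\gamma(p)-\gamma(q)|\ge\max\Big\{\frac1{6\sqrt M},\ \frac{\sqrt{|p-q|}}{14J}\Big\}\quad\text{whenever }|p-q|\ge1/M.\tag{3}$$

*Proof.* For $k\le J$, we build a lattice path of length $M_k$ in $[0,a_k]^2$ from $(0,0)$ to $(a_k,0)$. Level zero is a unit edge. Given level $k$, put $a=a_k$ and $g=\lceil2^k/J\rceil$. Place isometric copies in the four corners of a square of side $2a+g$, and traverse

$$(0,0)\rightsquigarrow(0,a)\to(0,a+g)\rightsquigarrow(a,a+g)\to(a+g,a+g)\rightsquigarrow(2a+g,a+g)\to(2a+g,a)\rightsquigarrow(2a+g,0).$$

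Wavy arrows are copies and straight arrows are segments. The recursions $a_{k+1}=2a_k+g$ and $M_{k+1}=4M_k+3g$ give $2^k\le a_k\le3\cdot2^k$ and $4^k\le M_k\le3\cdot4^k$. The seven pieces meet only at shared endpoints, so the path is self-avoiding.

By induction, a point at arclength at least $M_j$ from an endpoint is at distance at least $a_j$ from it. Since $M_{j+1}\le12a_j^2$, a point at distance $h$ from an endpoint is within arclength $12h^2+1$ of it.

We claim that any two points at arclength $t$ and distance $h$ satisfy $t\le12J^2h^2+2$. Within one segment this is clear, and within one copy it follows by induction. Two cases remain.

- Nonconsecutive pieces are at distance at least $g$. Hence $t\le12\cdot4^k\le12J^2h^2$.
- A segment and an adjacent copy lie on opposite sides of the perpendicular to the segment at their common endpoint. Hence $h^2\ge h_1^2+h_2^2$, where $h_1,h_2$ are the distances to that endpoint. The endpoint bound gives $t\le12h^2+2$.

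If $t\ge1$, self-avoidance on the lattice gives $h\ge1/2$, and therefore $t\le20J^2h^2$. Take $M=M_J$, traverse the path at speed $M$, and divide by $3\sqrt M$. ∎

### A.3 Proof of Proposition 1

For bounded $\tau$, the sampled bit satisfies (1). For large $\tau$, use Lemma 1 with $\varepsilon\sqrt\tau/12\le M\le\varepsilon\sqrt\tau$, so that $J\le\log\tau$. Let $\phi(p)=\mathbb E_pe^{iMX}$. Its modulus

$$|\phi(p)|=\big(1-4p(1-p)\sin^2\tfrac{M}{2\tau}\big)^{\tau/2}$$

lies in $[1/2,1]$ and is 1-Lipschitz. Therefore $A=(1+\gamma_1)/|\phi|$ lies in $[1,4]$ and is $10\sqrt M$-Lipschitz. Define

$$F(x)=\big(A(x)e^{iMx},\ \gamma_2(x)\big)\in\mathbb C\times\mathbb R,\qquad G(p)=\mathbb E_pF(X).$$

For $z=1,2,3$, let $H(z\mid x)$ be $1/4$ plus $1/40$ times the $z$th real coordinate of $F(x)$. The fourth symbol takes the remaining probability, which is positive. Then $|G(p)-G(q)|\le70\|Q_p-Q_q\|$.

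**Distant pairs.** By (F1),

$$|G_1(p)-A(p)\phi(p)|\le5\varepsilon/\sqrt M,\qquad|G_2(p)-\gamma_2(p)|\le\varepsilon/\sqrt M.$$

The 1-Lipschitz map $(\zeta,y)\mapsto(|\zeta|-1,y)$ thus sends $G(p)$ within $6\varepsilon/\sqrt M$ of $\gamma(p)$. For $|p-q|\ge1/M$, (3) gives

$$|G(p)-G(q)|\ge|\gamma(p)-\gamma(q)|-\frac1{12\sqrt M}\ge\frac{|\gamma(p)-\gamma(q)|}2\ge\frac{\sqrt{|p-q|}}{28J}.$$

**Close pairs.** Almost everywhere, $F_1'(x)=iMF_1(x)+A'(x)e^{iMx}$, so $F_1$ is $14M$-Lipschitz. By (F2), for large $\tau$,

$$|G_1'(t)-iMF_1(t)|\le28M^2/\sqrt\tau+10\sqrt M\le M/4.$$

For $p\le t\le p+1/M$, we have $\mathrm{Re}(e^{-iMp}F_1(t))\ge\cos1>1/2$. Hence $\mathrm{Im}(e^{-iMp}G_1'(t))\ge M/4$. Integration yields

$$|G(p)-G(q)|\ge M|p-q|/4\quad\text{for }|p-q|\le1/M.\tag{4}$$

The two cases prove (1). ∎

### A.4 Proofs of Theorem 1(a) and Corollary 1

Attach an infinite i.i.d. sequence of receipts to each arm. Let $e_{k,n}$ be the sup-norm error of the empirical law of the first $n$ receipts of arm $k$.

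**Lemma 2.** *Suppose receipts have at most five symbols, gaps are at most one, and $|\widehat\mu_{k,n}-\mu_k|\le w(e_{k,n})+\zeta$ for $w(h)=ah+\Lambda h^2$. Then the index rule of Algorithm 1 satisfies*

$$\sum_k\Delta_k\mathbb EN_k(B)\le K+2\zeta B+C\big(a\sqrt{KB}+\Lambda K\log(eN)\big).$$

*Proof.* Let $\xi=\sup_n(w(e_{s,n})-w(b_n))^+$. The optimal arm's index is always at least $\mu_s-\zeta-\xi$. Write $N_k=N_k(B)$ and $n_k=N_k-1$. If $n_k\ge1$, the last pull of arm $k$ shows that

$$n_k\Delta_k\le n_kw(e_{k,n_k})+n_kw(b_{n_k})+n_k(2\zeta+\xi).\tag{5}$$

For the first term, each centered symbol count of arm $k$ is a martingale in calendar time, with terminal second moment at most $\mathbb EN_k$. Doob's inequality gives $\mathbb E[n_ke_{k,n_k}]\le\sqrt{20\,\mathbb EN_k}$. These bounds sum to at most $\sqrt{20KB}$. Also,

$$n_ke_{k,n_k}^2\le\log N_k+\sum_{n\ge1}(ne_{k,n}^2-\log n)^+.$$

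Since $\Pr(ne_{k,n}^2>x)\le10e^{-2x}$, the series has expectation at most $\sum_n5/n^2$. Concavity gives $\sum_k\log N_k\le K\log N$.

For the second term, $nw(b_n)\le a\sqrt{8N}+8\Lambda\log N$ for every $n$.

For the third, let $E_j=\max\{e_{s,n}:2^j\le n<2^{j+1}\}$. Hoeffding's maximal inequality gives $\Pr(E_j>x)\le10\exp(-2^jx^2)$. Therefore

$$\mathbb E\,w(E_j)^2\le Cw(2^{-j/2})^2,\qquad\Pr(E_j>b_{2^{j+1}})\le10\min\{1,2^{j+1}/N\}^4.$$

As $b_n$ is nonincreasing, Cauchy–Schwarz yields

$$\mathbb E\xi\le C\sum_{j\ge0}w(2^{-j/2})\min\{1,2^j/N\}^2\le Cw(N^{-1/2}).$$

Finally, $Bw(N^{-1/2})=a\sqrt{KB}+\Lambda K$. Sum (5) and add the $K$ initial pulls. ∎

**Theorem 1(a).** By (2) and Lemma 2,

$$\mathrm{Reg}(B)\le C\big(\sqrt{KT}+K\tau\log^2\tau\,\log(eN)\big).$$

If $N\le\tau^4$, this is the claimed bound. If $N>\tau^4$, the second term is at most $CK\sqrt{\tau N}=C\sqrt{KT}$. ∎

**Corollary 1.** We may increase $\sigma$ to at least $1/B$. Put $u=\sigma\sqrt{2\log(2B)}$. For a reward of mean $\mu$, integrating the tail bound gives

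$$\Pr(|X-\mu|>u)\le1/B,\qquad\mathbb E\big[|X-\mu|;\ |X-\mu|>u\big]\le2u/B.$$

If $u\le\varepsilon/12$, take $\gamma$ from Lemma 1 with $\varepsilon/(12u)\le M\le\varepsilon/u$, and extend it by constants outside $[0,1]$. Otherwise take $M=\varepsilon/(12u)<1$ and $\gamma=0$. Use the four features $\gamma_1(x)$, $\gamma_2(x)$, $\{Mx/4\}$ and $\{Mx/4+1/2\}$, where braces denote fractional parts. Release symbol $z\le4$ with probability one quarter of feature $z$, and symbol 5 otherwise.

Consider two admissible reward laws with means $\mu,\mu'$ and receipt laws $Q,Q'$. We have $\mathbb E|\gamma(X)-\gamma(\mu)|\le2\varepsilon/\sqrt M$. If $|\mu-\mu'|\ge1/M$, then (3) gives $\|Q-Q'\|\ge c\sqrt{|\mu-\mu'|}/\log B$.

Otherwise, the $u$-neighborhoods of both means lie in one interval shorter than $2/M$. One sawtooth feature $f$ is affine there, with slope $M/4$. Comparing $f$ with its affine extension gives $|\mathbb Ef(X)-f(\mu)|\le(1+2Mu)/B\le2/B$, and likewise for $\mu'$. In both cases,

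$$|\mu-\mu'|\le C\big(u\|Q-Q'\|+\|Q-Q'\|^2\log^2B+u/B\big).$$

This inequality extends to the closure of the set of admissible pairs $(\mu,Q)$. Decode by choosing a pair in that compact set with $Q$ closest to the empirical law. Lemma 2 applies with $a=Cu$, $\Lambda=C\log^2B$ and $\zeta=Cu/B$. ∎

### A.5 Proof of Theorem 1(b)

Let $R$ be the policy's worst-case regret, and let $Q_p$ be the released law of arm 2. The curve $S(p)=\sqrt{Q_p}$ lies on the unit sphere of $\mathbb R^m$.

**Low regret forces separation.** For $p<q$ in $[1/4,1/3]$, consider the ordered instances $(p+q,p)$ and $(p+q,q)$. They have different optima and the same gap $(q-p)/2$. Put $h=|S(p)-S(q)|$ and $n=\lfloor\min\{B/2,1/(4h^2)\}\rfloor$.

The event $\{N_2(B)>n\}$ depends on arm 2 only through its first $n$ receipts. Their laws under the two instances differ by at most $h\sqrt n\le1/2$ in total variation. So under one instance, with probability at least $1/4$, there are at least $\min\{B,h^{-2}\}/4$ suboptimal pulls. Hence

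$$R\ge\tau(q-p)\min\{B,h^{-2}\}/32.$$

Set $\rho=64R/\tau$. Since $h^2\le2$, we get $\rho\ge1/12$. We also get

$$|S(p)-S(q)|^2\ge|p-q|/\rho\quad\text{whenever }|p-q|\ge\rho/B.\tag{6}$$

**Short arcs have large diameter.** Let $\delta=1/(24\sqrt\tau)$. Choose $\lfloor\sqrt\tau\rfloor$ closed intervals of length $\delta$ in $[1/4,1/3]$, at mutual distance at least $\delta$. For complex $\zeta$ within $\delta$ of an interval's center, the polynomial $Q_\zeta(z)$ satisfies

$$|Q_\zeta(z)|\le(|\zeta|+|1-\zeta|)^\tau\le(1+5\delta^2)^\tau\le2.$$

By Cauchy's estimate, its degree-$\nu$ Taylor polynomial $P_z$ has error at most $2^{1-\nu}$ on the interval. For some $\nu\le C\log B$, the function $\sqrt{P_z^+}$ is therefore within $\eta=1/(24\sqrt B)$ of $S_z$. It has at most $\nu$ monotone pieces.

Let $L=\lfloor\delta B/\rho\rfloor$. If $L<\nu$, then $\rho>\delta B/\nu\ge c\sqrt B/\log B$, which implies the theorem. Assume $L\ge\nu$, and place $L+1$ points at spacing $\rho/B$ in the interval. By (6), consecutive images are at least $B^{-1/2}$ apart. If the interval's image has diameter $D$, summing coordinate variations gives

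$$\frac L{\sqrt B}\le3\big(\nu(D+2\eta)+2L\eta\big)\le3\nu D+\frac L{2\sqrt B}.$$

Thus every image has diameter at least $D_0=c\delta\sqrt B/(\rho\log B)$.

**Packing.** By (6), different images are at least $h_0=\sqrt{\delta/\rho}\le1$ apart. Each image is connected, so it contains at least $D_0/h_0$ points at mutual distance at least $h_0$. The sphere contains at most $Ch_0^{-(m-1)}$ such points. Therefore

$$\frac{\sqrt B}{\rho\log B}\le C(\rho\sqrt\tau)^{(m-2)/2}.$$

Rearranging gives $\tau\rho\ge c\sqrt\tau(\tau B)^{1/m}/\log B$. ∎

### A.6 Inflation as a divergence ratio

Define $\kappa(H)=\inf\{d(p,q)/\mathrm{kl}(p,q):p<q\text{ in }I\}$. Data processing gives $\kappa\le\tau$.

**Lemma 3.** *$\Gamma(H)=\tau/\kappa(H)$.*

*Proof.* For $p<t<q$ in $I$, take scales $(4t/3,1)$ and probabilities $(3/4,p)$. Then $C_{\rm count}=(t-p)/\mathrm{kl}(p,t)$. The alternative $(3/4,q)$ gives $C_H\ge\tau(t-p)/d(p,q)$. Letting $t\uparrow q$ proves $\Gamma\ge\tau/\kappa$.

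Conversely, suppose $\kappa>0$. The receipt is then injective on $I$, so $q_s=p_s$ for every $q\in\mathrm{Alt}(p)$. If the optimum of $q$ is left of $s$, put $q_i'=\max\{p_i,q_{s-1}\}$ for $i<s$. If it is right of $s$, put $q'_{s+1}=q_{s+1}$. Keep all other coordinates equal to those of $p$.

In either case, $q'$ is nonincreasing and its utilities are strictly unimodal, with peak $s-1$ or $s+1$. In the left case this uses that the maximum of two strictly increasing sequences is strictly increasing. Thus $q'$ is an alternative for counts. Wherever $q_i'\ne p_i$, we have $p_i<q_i'\le q_i$. Hence $d(p_i,q_i)\ge\kappa\,\mathrm{kl}(p_i,q_i')$ for all $i$. Multiplying any count-feasible allocation by $\tau/\kappa$ therefore makes it feasible for $H$. ∎

By (F3), $\kappa$ is within constant factors of $\inf_{p<q}d(p,q)/(q-p)^2$.

### A.7 Proof of Theorem 2(a)

**Converse.** Let $L=\log^*\tau$. Give symbol $z$ level $j<L$ at $p$ if $t_{j+1}^{-2}<Q_p(z)\le t_j^{-2}$, and level $L$ if $Q_p(z)\le t_L^{-2}$. If $z$ has level $j$ at both $p$ and $q$, then

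$$Q_p(z)\log\frac{Q_p(z)}{Q_q(z)}\le\frac2{t_j}.\tag{7}$$

For $j<L$ this uses $t_{j+1}=2^{t_j}$. For $j=L$ it uses (F3).

Suppose $p<q$ have the same vector of levels. Let $j$ be its second smallest entry, counted with multiplicity. All symbols but one contribute at most $2/t_j$ to $d(p,q)$. The remaining symbol contributes at most $2m/t_j$. Indeed, if $t_j^2\ge2m$, its probability under $q$ is at least $1-m/t_j^2$, and otherwise (7) suffices. Thus $2\kappa(q-p)^2\le4m/t_j$.

At most $m^2(j+1)(L+1)^{m-2}$ level vectors have second smallest entry $j$. The parameter sets of all level vectors cover $I$, so

$$\frac12\le m^2(L+1)^{m-2}\sum_{j\ge0}(j+1)\sqrt{\frac{2m}{\kappa t_j}}.$$

The series converges, and $\kappa=O_m(L^{2(m-2)})$.

**An ideal curve.** For $m=2$ or bounded $\tau$, use the sampled bit. Otherwise put $n=m-2$, $\ell=\lfloor c_m\log^*\tau\rfloor\ge2$ and $V=\ell^n$, with $c_m$ small. Traverse the grid $\{1,\dots,\ell\}^n$ by a self-avoiding lattice path that visits every vertex and never decreases its first coordinate. Define

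$$\lambda_1(v)=2n\Big(v_1+n\ell-\sum_{i\ge2}v_i\Big),\qquad\lambda_i(v)=2nv_i\quad(i\ge2).$$

These values lie in $[0,\Lambda]$, where $\Lambda=2n(n+1)\ell$. Their sum is $2n(v_1+n\ell)$, which never decreases along the path. Consequently, if $v'$ follows $v$ and $\|v'-v\|\ge1$, some $\lambda_i$ increases by at least 2.

Set $\beta_0=1/(4m)$ and $\beta_{j+1}=\exp(-6V^2/\beta_j)$. Interpolate linearly to obtain $\beta(\cdot)$, and put $\eta=\beta_\Lambda$. We have $\log^*(1/\eta)=O_m(\ell)$, so a small $c_m$ ensures $V\le1/\eta\le\log_2\tau$. Consider the laws

$$\big(\beta(\lambda_1(v)),\dots,\beta(\lambda_n(v)),\ y,\ \text{remainder}\big),\qquad y\in[1/4,1/2].$$

Form a curve $P(t)$, $0\le t\le S$, by alternating two motions:

- At each vertex, a *sweep* of duration 1 moves $y$ linearly to the opposite end of its range.
- Between vertices, a *step* of duration $\eta$ moves $v$ linearly along the edge, with $y$ fixed.

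Then $V\le S\le2V$. Every probability is at least $\eta$, and $P$ is $O_m(1/\eta)$-Lipschitz. Since $|\beta'|\ge\eta$, each step moves one of the first $n$ coordinates monotonically at speed at least 1. We claim that

$$\mathrm{KL}(P(t)\|P(t'))\ge c(t'-t)^2\quad\text{for }t<t'.\tag{8}$$

If $[t,t']$ meets two sweeps, the two positions are at sup distance at least 1. Some probability then falls from at least $\beta_j$ to at most $\beta_{j+1}$. By (F4), the divergence is at least $6V^2-\log2\ge(t'-t)^2$.

Otherwise there are two possibilities. The interval may contain one whole sweep, in which case $y$ changes by $1/4$ and $t'-t\le3$. Or it lies within one sweep and one step, in which case some coordinate changes by at least $(t'-t)/8$. Pinsker's inequality gives (8) in both cases.

**Realizing the curve.** Set $H(\cdot\mid x)=P(Sx)$. By (F1), $\|Q_p-P(Sp)\|\le\tau^{-1/2+o(1)}$. All probabilities are at least $\eta$, so divergences change by at most $\tau^{-1/2+o(1)}$. If $S(q-p)\ge\eta/4$, then (8) gives $d(p,q)\ge cS^2(q-p)^2$ for large $\tau$.

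If $0<S(q-p)<\eta/4$, the interval $[Sp-\eta/4,Sq+\eta/4]$ meets at most one sweep and one step. Some signed sum $f$ of at most two coordinates therefore has $(f\circ P)'\ge1/4$ almost everywhere on it. Apply (F2) at $t\in[p,q]$. By Markov's inequality, $SX'$ leaves this interval with probability at most $\tau^{-1/2+o(1)}$. Hence $\frac d{dt}f(Q_t)\ge S/8$ for large $\tau$. Pinsker's inequality again gives $d(p,q)\ge cS^2(q-p)^2$.

Thus $\kappa\ge cV^2=\Omega_m((\log^*\tau)^{2(m-2)})$, and Lemma 3 finishes the proof. ∎

### A.8 Constructions for Theorem 2(b) and (c)

We may assume $\tau$ is large. To combine receipts, select one uniformly and release its index with its output. Alphabet sizes add, and divergences average.

**Phase.** Fix $1<M\le\varepsilon\sqrt\tau$. Use three symbols, with probabilities $\frac13+\frac16\cos(MX)$, $\frac13+\frac16\sin(MX)$ and the remainder. The proof of (4), with $A=1$, gives

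$$d(p,q)\ge cM^2(p-q)^2\quad\text{for }|p-q|\le1/M.\tag{9}$$

**Digits.** Fix an integer $b\ge32$. The *digit of width $\delta$* of $x$ is $\lfloor x/\delta\rfloor\bmod b$. It *serves* a pair $p,q$ if $\Delta=|p-q|$ lies in $[8\delta,b\delta/2]$. In that case, points within $\Delta/4$ of $p$ and points within $\Delta/4$ of $q$ have different digits, because they are between $4\delta$ and $3b\delta/4$ apart. Every pair with $\Delta\ge1/M$ is served by one of the widths

$$\delta_l=\frac{(b/16)^l}{8M},\qquad0\le l<R=\Big\lceil\frac{\log M}{\log(b/16)}\Big\rceil.$$

**Part (c).** Take $M=\varepsilon\sqrt\tau$ and release digits directly. For a served pair, let $W$ be the set of digits of points within $\Delta/4$ of $p$. By (F1), $W$ has probability at least $1/2$ under $p$ and at most $2e^{-\tau\Delta^2/8}$ under $q$. Since $\tau\Delta^2\ge144^2$, (F4) gives divergence at least $\tau\Delta^2/20$.

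Combining the $R$ digits with the phase uses $Rb+3$ symbols and gives $\Gamma\le C(R+1)$. Choose $b=\lfloor(m-3)/\log_2\tau\rfloor$. This fits within $m$ symbols because $R\le\log_2\tau$. For $m\ge(\log\tau)^{1+\theta}$, we have $\log(b/16)=\Omega_\theta(\log m)$, which proves the upper bound.

**Part (b).** For $\alpha=0$, use the sampled bit. Otherwise fix $0<\beta<\min\{\alpha,1\}$, and take $M=\tau^{\beta/2}$, $k=\lceil\sqrt{\log\tau}\rceil$ and $b=2^k$. We first construct sets $S_0,\dots,S_{b-1}$ on $k+O(\log k)$ symbols such that, with indices modulo $b$,

$$S_i\not\subseteq S_j\cup S_{j+1}\quad\text{for }i\notin\{j,j+1\}.\tag{10}$$

List the subsets $g_i$ of $[k]$ in cyclic Gray-code order, so that neighbors differ in one element. Label each subset by its size and the sum of its elements. If $g_i\subseteq g_j\cup g_{j+1}$ and $g_i$ shares a label with $g_j$ or $g_{j+1}$, then it equals that set, because the size and sum identify any missing element.

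There are $O(k^3)$ labels. Assign them independent uniform subsets of $C\log k$ new symbols. For three distinct labels, the first subset lies in the union of the other two with probability $(7/8)^{C\log k}$. For large $C$, some assignment therefore has no such containment. Let $S_i$ be $g_i$ together with its label's subset. This proves (10).

Encode digit $i$ by a uniform element of $S_i$. For a served pair, points at distance less than $\delta/2$ from $q$ lie in two adjacent cells, with digits $j$ and $j+1$. These cells lie within $\Delta/4$ of $q$, so points within $\Delta/4$ of $p$ have other digits. By (10) and (F1), the symbols outside $S_j\cup S_{j+1}$ have probability at least $c/k$ under $p$ and at most $2e^{-\tau\delta^2/2}$ under $q$. Since $\tau\delta^2\ge\tau^{1-\beta}/64$, (F4) gives divergence at least

$$c\tau\delta^2/k\ge c\tau\Delta^2/(kb^2)=\tau^{1-o(1)}\Delta^2.$$

Together with (9), the combined receipt has $\kappa\ge\tau^{\beta-o(1)}$. It uses $R(k+O(\log k))+3=(\beta+o(1))\log_4\tau\le m$ symbols. Let $\beta\uparrow\min\{\alpha,1\}$. ∎

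Neither construction uses the order of $p$ and $q$. Their inflation bounds therefore hold for every structured class in $I^K$.

### A.9 Converses for Theorem 2(b) and (c)

**Part (b).** Assign to $p$ the set $\{z:Q_p(z)\ge1/(m\tau)\}$. If $p<q$ have the same set, then (F3) gives $d(p,q)\le\log(m\tau)+\log3$. Thus $I$ is covered by $2^m$ sets of diameter at most $\sqrt{\log(3m\tau)/(2\kappa)}$. It follows that

$$\kappa\le2\cdot4^m\log(3m\tau).$$

Combine this with $\kappa\le\tau$ and Lemma 3. ∎

**Part (c).** Since $\Gamma\ge1$, it suffices to prove $\Gamma\ge c\log\tau/\log(4m)$. We may assume that $\tau$ is large, $m\le\tau$ and $\Gamma\le\log\tau$.

Let $F_z$ be the closed $\tau^{-1/3}$-neighborhood of the set of fractions $x$ with $H(z\mid x)\ge\tau^{-2}$. The released symbol $Z$ satisfies

$$\Pr_p(p\notin F_Z)\le m\tau^{-2}+2e^{-2\tau^{1/3}}\le2/\tau.$$

For nonempty $F_z$, (F3) gives $\log(1/Q_q(z))\le C\tau^{1/3}+12\tau\,\mathrm{dist}(q,F_z)^2$. On the event $p\notin F_Z$, bound the log-likelihood ratio by $\tau\log3$. We obtain

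$$d(p,q)\le C\tau^{1/3}+12\tau\,\mathbb E_p\big[\mathrm{dist}(q,F_Z)^2;\ p\in F_Z\big].\tag{11}$$

Consider half-open dyadic subintervals of $[0,1)$. Call a maximal one disjoint from $F_z$ a *gap* of $z$. For dyadic $U$, define

$$a_z(U)=\sum_{\text{gaps }G\subsetneq U}\frac{|G|^2}{|U|^2},\qquad\Phi_z(p)=\sum_{U\ni p}a_z(U).$$

Gaps are disjoint, so every dyadic $U_0$ satisfies

$$\sum_{U\subseteq U_0}|U|\,a_z(U)=\sum_{G\subsetneq U_0}|G|\sum_{G\subsetneq U\subseteq U_0}\frac{|G|}{|U|}\le|U_0|.$$

Expand $\Phi_z^n$ over nested intervals and apply this bound $n$ times, starting with the innermost interval:

$$\int_0^1\Phi_z^n\le n!\sum_{U_1\supseteq\dots\supseteq U_n}a_z(U_1)\cdots a_z(U_n)\,|U_n|\le n!.$$

Hence $\int_0^1e^{\Phi_z/2}\le2$. Draw $p$ uniformly from $I$, and draw $Z\sim Q_p$. Then $\mathbb Ee^{\Phi_Z(p)/2}\le4m$, and Jensen's inequality gives

$$\mathbb E\,\Phi_Z(p)\le2\log(4m).\tag{12}$$

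For a bound in the other direction, take a dyadic $U\subseteq I$ with $\tau^{-1/4}\le|U|\le1/4$. Let $p$ lie in its left half, and let $q$ be three quarters of the way through it. Then

$$d(p,q)\ge\frac{\tau|U|^2}{8\Gamma}\ge\frac{\sqrt\tau}{8\log\tau},$$

so the first term on the right of (11) is at most $d(p,q)/2$.

If $p\in F_z$ and $q\notin F_z$, then $q$ lies in a gap $G\subsetneq U$ whose parent meets $F_z$. Therefore $\mathrm{dist}(q,F_z)^2\le4|G|^2\le4|U|^2a_z(U)$. Now (11) yields $\mathbb E_p\,a_Z(U)\ge c/\Gamma$.

This applies to half of all $p\in I$ at each of at least $c\log\tau$ dyadic lengths. Thus $\mathbb E\,\Phi_Z(p)\ge c\log\tau/\Gamma$. Comparing with (12) completes the proof. ∎
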